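# Greatest Elements in the Majorization Ordering under Two-Sided Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim and Makowski identified the greatest element, in the majorization ordering, among the nonnegative vectors with a given sum and given upper bounds. Under arbitrary lower and upper bounds, such an element need not exist. We give a necessary and sufficient condition for its existence, which can be tested in $O(K^2)$ operations in dimension $K$. We show that it exists for every feasible sum exactly when no bounding interval contains two overlapping ones in its interior. For nonnegative bounds, we construct a feasible vector which, multiplied by $3(\sqrt2-1)\approx1.2426$, weakly majorizes every feasible vector. This factor is best possible for each $K\ge4$; for $K=3$ the best factor is $\sqrt5-1$.**

***Index Terms*—Approximate majorization, box constraints, greedy algorithms, output queueing, Schur-convex mappings.**

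## I. Introduction

Majorization orders vectors with a common sum according to how unequal their components are [1]. A feasible vector which is extremal in this ordering optimizes all Schur-convex criteria at once. In connection with load assignment in crossbar switches, Kim and Makowski [2] found such vectors under a linear constraint and upper bounds. In this paper we allow arbitrary lower bounds as well. For vectors $\mathbf a\le\mathbf b$ in $\mathbb R^K$, set

$$\mathcal B\equiv\mathcal B(\mathbf a,\mathbf b;c)\equiv\Big\{\mathbf x\in\mathbb R^K:\ a_k\le x_k\le b_k,\ k=1,\dots,K;\ \sum_{k=1}^Kx_k=c\Big\}.$$

This set is nonempty exactly when

$$\sum_{k=1}^Ka_k\le c\le\sum_{k=1}^Kb_k.\tag{1}$$

Writing $\prec$ for majorization, we call $\mathbf x^-\in\mathcal B$ a *least* element and $\mathbf x^+\in\mathcal B$ a *greatest* element if

$$\mathbf x^-\prec\mathbf x\prec\mathbf x^+,\qquad\mathbf x\in\mathcal B.$$

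Theorems 1–3 of [2] give both vectors when $\mathbf a=\mathbf 0$.

Least elements are well understood. They exist in every submodular base polytope, and hence in $\mathcal B$; see Fujishige [3], Dutta and Ray [4], and Tamir [5], and see Schoot Uiterkamp [6] for converse results. We therefore consider only greatest elements. The case of identical intervals $[a_k,b_k]$ is classical [1, Sec. 5.C]. The closest earlier result is due to Bianchi, Cornaro, and Torriero [7, Th. 2], who found $\mathbf x^+$ for nonnegative bounds which are *similarly ordered*, i.e.,

$$a_1\ge\dots\ge a_K\quad\text{and}\quad b_1\ge\dots\ge b_K.\tag{2}$$

Some condition is needed. If $\mathbf a=(0,1,1)$, $\mathbf b=(4,3,3)$, and $c=6$, then $(4,1,1)$ is the only feasible vector with a component equal to $4$, and it does not majorize $(0,3,3)$.

In Section II we replace (2) by necessary and sufficient conditions, first for a given $c$ [Theorem 1] and then for all $c$ simultaneously [Theorem 2]. We then determine how much can be lost when no greatest element exists. For $\mathbf a\ge\mathbf 0$, we seek a vector $\mathbf z$ in $\mathcal B$ and a factor $\alpha$ such that

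$$\mathbf x\prec_w\alpha\mathbf z,\qquad\mathbf x\in\mathcal B,\tag{3}$$

where $\prec_w$ denotes weak submajorization. This relation gives $\varphi(\mathbf x)\le\varphi(\alpha\mathbf z)$ for every increasing Schur-convex mapping $\varphi$ on $\mathbb R_+^K$ [1, 3.A.8]. In particular, the single vector $\mathbf z$ maximizes every symmetric norm over $\mathcal B$ to within the factor $\alpha$. Theorem 3 gives, in every dimension, the smallest factor which can always be achieved.

Earlier bounds on $\alpha$ follow from work on incremental maximization. For $\mathbf a\ge\mathbf 0$, the set function

$$f(S)\equiv\max_{\mathbf x\in\mathcal B}\sum_{k\in S}x_k=\min\Big\{\sum_{k\in S}b_k,\ c-\sum_{k\notin S}a_k\Big\}\tag{4}$$

is monotone and submodular. Achieving (3) amounts to ordering the indexes so that each initial segment maximizes $f$, up to the factor $\alpha$, among the sets of its size. The greedy analysis of Nemhauser, Wolsey, and Fisher [8] thus gives $\alpha=e/(e-1)\approx1.582$. Bienkowski *et al.* [9] recently obtained $1.373$ by a method which requires optimal sets of every size, and they showed that no factor below $5/4$ holds for general monotone submodular functions. For $\mathcal B$ we reach the optimal value $3(\sqrt2-1)<5/4$ in $O(K^2)$ arithmetic operations. Sections III and IV apply the exact results to the switch model of [2].

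We use the following notation. We write $x(S)\equiv\sum_{k\in S}x_k$, and $T_k(\mathbf x)$ is the sum of the $k$ largest components of $\mathbf x$. The relation $\mathbf x\prec_w\mathbf y$ means that $T_k(\mathbf x)\le T_k(\mathbf y)$ for $k=1,\dots,K$, and $\mathbf x\prec\mathbf y$ also requires equality for $k=K$. Set $H_t(\mathbf x)\equiv\sum_k(x_k-t)^+$. For vectors with equal sums, we have [1, Sec. 4.B]

$$\mathbf x\prec\mathbf y\quad\text{if and only if}\quad H_t(\mathbf x)\le H_t(\mathbf y),\quad t\in\mathbb R.\tag{5}$$

Majorization is therefore unaffected by adjoining or deleting a common component. It is also preserved by the *reflection* $\mathbf x\mapsto-\mathbf x$, which maps $\mathcal B(\mathbf a,\mathbf b;c)$ onto $\mathcal B(-\mathbf b,-\mathbf a;-c)$. Two intervals *overlap* if their interiors meet.

## II. The Main Results

All our vectors are obtained by *sequential filling*, the usual way of generating vertices of a base polytope [10]. We start with the residual $r=c-\sum_ka_k$. At each step, every index $i$ not yet selected has the *reach*

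$$v_i\equiv\min(b_i,a_i+r).$$

We select one such index $i$, give its component the value $v_i$, and subtract $v_i-a_i$ from $r$. Under (1), the residual is zero after $K$ steps, so any order of selection yields an element of $\mathcal B$.

A *greedy vector* $\mathbf g$ is obtained by always selecting an index of largest reach, with ties resolved in favor of the largest $a_i$. Any remaining ties are resolved arbitrarily.

**Theorem 1:** Assume (1).

1) An element $\mathbf z$ of $\mathcal B$ is greatest if and only if, for every $k=1,\dots,K$,

$$z_k+\sum_{i\ne k:\ z_i\le t}(z_i-a_i)\le t,\qquad z_k\le t<b_k,\tag{6}$$

and

$$z_k-\sum_{i\ne k:\ z_i\ge t}(b_i-z_i)\ge t,\qquad a_k<t\le z_k.\tag{7}$$

2) Let $\mathbf g$ be any greedy vector. Then $\mathbf g$ satisfies (6). The set $\mathcal B$ has a greatest element if and only if $\mathbf g$ satisfies (7), and in that case $\mathbf g$ is greatest. This can be decided in $O(K^2)$ arithmetic operations.

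*Proof—Claim 1:* Suppose that (6) fails for some $k$ and $t$. Without leaving $\mathcal B$, we can raise the $k$th component slightly above $t$ by lowering other components which do not exceed $t$. This increases $H_t$, so $\mathbf z$ is not greatest. Reflection interchanges (6) and (7), so (7) is also necessary.

Conversely, assume (6) and (7), and suppose that $H_t(\mathbf x)>H_t(\mathbf z)$ for some $\mathbf x\in\mathcal B$ and some $t$. Put $J=\{i:x_i<z_i\}$ and $P=\{i:x_i>z_i\}$. Cut the interval between $x_i$ and $z_i$ at $t$, and let $u_i$ and $d_i$ be the lengths of its parts above and below $t$, respectively. Then $H_t(\mathbf x)-H_t(\mathbf z)=u(P)-u(J)$. Equality of the sums gives $u(P)+d(P)=u(J)+d(J)$. Hence

$$u(P)>u(J)\quad\text{and}\quad d(J)>d(P).\tag{8}$$

Replace $J$ and $P$ by subsets of smallest total size for which (8) holds. The sets $P'=\{i\in P:u_i>0\}$ and $J'=\{i\in J:d_i>0\}$ are nonempty. Choose $p\in P'$ with $z_p$ smallest and $j\in J'$ with $z_j$ largest. Note that $x_j<t<x_p$.

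We claim that $z_p\le x_j$. Otherwise $\tau=\min(z_p,z_j)$ lies in $(a_j,z_j]$, and (7) for the index $j$ at the level $\tau$ gives

$$0<\sum_{i\in P'}(x_i-z_i)\le z_j-\tau.$$

Thus $\tau=z_p$. Since $d_p=(t-z_p)^+$, we obtain

$$u(P)\le\sum_{i\in P'}(x_i-z_i)-d_p\le z_j-z_p-(t-z_p)^+\le z_j-t\le u_j,$$

contrary to (8). The reflected argument, which uses (6), gives $x_p\le z_j$.

We now have $z_p\le x_j<t<x_p\le z_j$, so that $u_p\le u_j$ and $d_j\le d_p$. Deleting $p$ and $j$ therefore preserves (8), which contradicts minimality. By (5), $\mathbf z$ is greatest.

*Claim 2:* Label the indexes in their order of selection. Reaches never increase, so $g_1\ge\dots\ge g_K$. Given $g_k\le t<b_k$, let $j\le k$ be the first index with $g_j\le t$. The residual before step $j$ is $r=\sum_{i:g_i\le t}(g_i-a_i)$. The reach of $k$ at that step is at most $g_j\le t<b_k$. Hence $a_k+r\le t$, which is (6).

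Next we show, by induction on $K$, that $\mathbf g$ is greatest whenever some $\mathbf z\in\mathcal B$ is. The case $K=1$ is trivial. No feasible component exceeds $g_1$, and $\mathbf g\prec\mathbf z$, so $z_i=g_1$ for some $i$. The initial reach of $i$ is then $g_1$, and the tie rule gives $a_i\le a_1$. Since $a_i\le a_1\le z_1\le z_i\le\min(b_1,b_i)$, interchanging $z_1$ and $z_i$ preserves feasibility. We may thus assume that $z_1=g_1$. Now $(z_2,\dots,z_K)$ is greatest for the remaining bounds and the sum $c-g_1$. By induction so is $(g_2,\dots,g_K)$, and therefore $\mathbf z\prec\mathbf g$.

The stated equivalence now follows from Claim 1. It suffices to test (7) at the levels $t=g_1,\dots,g_K$, because raising $t$ to the smallest such level not below $t$ leaves the sum unchanged. Computing $\mathbf g$ and the $K$ sums $\sum_{i:g_i\ge t}(b_i-g_i)$, and then testing at most $K^2$ inequalities, takes $O(K^2)$ operations. □

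The test avoids the quantities $\max_{\mathcal B}T_k$, which are NP-hard to compute. Indeed, let $w_1,\dots,w_{2k}$ be positive integers with sum $2W$ and maximum $M$, and take $a_i=w_i$, $b_i=2M-w_i$, and $c=2kM$. For $|S|=k$, (4) reads $f(S)=2kM-W-|w(S)-W|$. Its maximum decides the partition problem with parts of equal cardinality, which is NP-complete [11].

We next identify the bounds for which the conclusion of [2, Th. 1] holds regardless of the sum.

**Theorem 2:** The set $\mathcal B(\mathbf a,\mathbf b;c)$ has a greatest element for every $c$ satisfying (1) if and only if there are no distinct indexes $j,p,q$ such that

$$a_j<\min(a_p,a_q)\le\max(a_p,a_q)<\min(b_p,b_q)\le\max(b_p,b_q)<b_j.\tag{9}$$

*Proof—Sufficiency:* Let $\mathbf g$ be a greedy vector for some $c$. If $i\ne k$, $g_i>a_i$, and $g_k<b_k$, then

$$b_k\le g_i\quad\text{or}\quad g_k\le a_i.\tag{10}$$

Indeed, when $g_i<b_k$, (6) gives $g_k+g_i-a_i\le\max(g_i,g_k)$, which forces $g_k\le a_i$.

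Suppose that $\mathbf g$ violates (7) for an index $j$ at a level $t\in(a_j,g_j]$. Put $P=\{p\ne j:t\le g_p<b_p\}$. By (10), $b_p\le g_j$ for all $p\in P$. The intervals $[g_p,b_p]$, $p\in P$, thus lie in $[t,g_j]$, and their total length exceeds $g_j-t$. Two of them, with indexes $p$ and $q$, must overlap.

Either $g_p=a_p$, or (10) with $(i,k)=(p,q)$ gives $g_q\le a_p$. In both cases $a_p\ge t>a_j$. Moreover, $p$ is selected after $j$, since $g_p<b_p$ leaves a zero residual whereas $g_j>a_j$. If $b_p=g_j$, then $p$ has reach $g_j$ when $j$ is selected, contrary to the tie rule. Hence $b_p<g_j\le b_j$. The same arguments apply to $q$, and (9) holds. In the absence of such a triple, $\mathbf g$ is therefore greatest by Theorem 1.

*Necessity:* We may delete the components with $a_i=b_i$. Among the triples satisfying (9), take one with $b_j-a_j$ largest. Then no interval contains $[a_j,b_j]$ in its interior. Call an index $i\ne j$ *inner* if $a_j<a_i$ and $b_i<b_j$, and *upper* if $a_i\ge a_j$ and $b_i\ge b_j$. Every other $i\ne j$ satisfies $a_i\le a_j$ and $b_i\le b_j$, and is called *lower*.

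Consider the union of the closed inner intervals. Let $[\eta,\theta]$ be the rightmost of its connected components which contains two overlapping inner intervals. The inner intervals in this component have total length $\Lambda>\theta-\eta$. Let $I$ be the set of inner indexes with $a_i>\theta$; no two of their intervals overlap. Choose $\tau>\theta$ smaller than $b_j$, than $\eta+\Lambda$, and than every $a_i$ with $i\in I$. Define

$$w_j=\tau,\qquad w_i=b_i\ \text{ if $i$ is upper or }i\in I,\qquad w_i=a_i\ \text{ otherwise}.$$

We show that $\mathbf w$ is a greedy vector for $c=\sum_iw_i$.

First select the upper indexes, in lexicographically decreasing order of $(b_i,a_i)$. Their reaches are $b_i$, while for all other indexes $(v_i,a_i)$ is lexicographically at most $(b_j,a_j)$. These selections thus obey the greedy rule.

Next select the members of $I$ from right to left. When $i$ is the rightmost remaining one, the remaining intervals of $I$ lie in $(\tau,b_i]$, so that $r<(\tau-a_j)+(b_i-\tau)$. Hence $j$ and the lower indexes have reaches less than $b_i$. So do the other remaining inner indexes, whereas $i$ has reach $b_i$.

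At this point $r=\tau-a_j$. The index $j$ has reach $\tau$, the lower indexes have $v_i\le\tau$ and $a_i\le a_j$, and the remaining inner indexes have $v_i\le\theta$. We may select $j$, which exhausts the residual and yields $\mathbf w$.

Since $\tau-\Lambda<\eta$, the vector $\mathbf w$ violates (7) for $k=j$ and $t=\eta$. By Theorem 1 there is no greatest element for this $c$. □

Under (2), no interval lies in the interior of another, so (9) cannot hold. The greedy rule may then select the indexes in the order $1,\dots,K$. This recovers the formula of [7, Th. 2] and, for $\mathbf a=\mathbf 0$, that of [2, Th. 1].

We now turn to (3), and define

$$\alpha_1=\alpha_2\equiv1,\qquad\alpha_3\equiv\sqrt5-1,\qquad\alpha_K\equiv3(\sqrt2-1),\quad K\ge4.$$

**Theorem 3:**

1) Assume (1) and $\mathbf a\ge\mathbf 0$. There is a vector $\mathbf z$ in $\mathcal B$, computable in $O(K^2)$ arithmetic operations, which satisfies (3) with $\alpha=\alpha_K$.

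2) For each $K$, there are data satisfying these assumptions for which no $\mathbf z$ in $\mathcal B$ satisfies (3) with $\alpha<\alpha_K$.

The example of Section I suggests the construction. A component with a high reach and a small lower bound may use up the residual, although the same residual could lift several other components almost as high. We therefore favor indexes whose lower bound is a substantial fraction of their reach. When this preference has to be overridden, we strengthen it at the next step.

Set

$$\beta\equiv\frac{1+\sqrt2}{3}=0.80473\ldots,\qquad\varepsilon\equiv1-\beta=0.19526\ldots,\qquad\kappa\equiv\frac\varepsilon\beta=3\sqrt2-4,$$

so that $1/\beta=1+\kappa=3(\sqrt2-1)$. At each step of the sequential filling, let

$$h\equiv\max_iv_i,\qquad m\equiv\max_i\min(v_i,\ a_i/0.3),$$

where $i$ ranges over the indexes not yet selected. There are three types of steps.

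- **Type C:** If the preceding step was of type W, select an index maximizing $\min(v_i,\ 0.7v_i+a_i)$.
- **Type N:** Otherwise, if $m\ge\beta h$, select an index attaining $m$.
- **Type W:** In the remaining case, select an index attaining $h$.

Let $\mathbf z$ be the resulting vector. Label the indexes in their order of selection, and let $r_j$ be the residual before step $j$. Thus $r_j-r_{j+1}=z_j-a_j$.

A *$j$-test* $(S,\mathbf x)$ consists of a set $S\subseteq\{j,\dots,K\}$ and numbers $x_i\in[a_i,b_i]$, $i\in S$, such that $y_i\equiv x_i-a_i$ satisfy $y(S)\le r_j$. In particular, $x_i$ is at most the reach of $i$ at step $j$. The test is *narrow* if $a_i\ge0.3x_i$ for all $i\in S$. Let $Z(j,k)$ be the sum of the $k$ largest among $z_j,\dots,z_K$, and put

$$\Delta_j(S,\mathbf x)\equiv Z(j,|S|)-\beta x(S),$$

with the value zero for an empty test. Our aim is to prove that $\Delta_1\ge0$.

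For nonempty $S\subseteq\{j,\dots,K\}$, the *partner* of $j$ in $S$ is $j$ itself if $j\in S$, and is otherwise a member of $S$ with smallest lower bound. Deleting the partner leaves a subset of $\{j+1,\dots,K\}$. The two lemmas below are stated under the assumptions of Claim 1.

**Lemma 1:** For every $j$ and every narrow $j$-test, $\Delta_j(S,\mathbf x)\ge0$.

*Proof:* Let $i\in S$ and $j\le\ell\le i$, and put $\xi=\min(x_i,a_i+r_\ell)$. At step $\ell$ we have $v_i\ge\xi$ and $a_i\ge0.3\xi$. The selection rules therefore give

$$\begin{aligned}z_\ell\ge\xi\ \text{ and }\ 0.7z_\ell+a_\ell\ge\xi&\qquad\text{for types N and C},\\ \beta z_\ell\ge\xi&\qquad\text{for type W}.\end{aligned}\tag{11}$$

In every case $z_\ell\ge\xi$.

Put $k=|S|$ and $S_j=S$. For $\ell=j,\dots,j+k-1$, let $q_\ell$ be the partner of $\ell$ in $S_\ell$, and put $S_{\ell+1}=S_\ell\setminus\{q_\ell\}$. If $y_i\le r_\ell$ for all these $\ell$ and all $i\in S_\ell$, then $z_\ell\ge x_{q_\ell}$ throughout, and we are done. Otherwise, let $n$ be the first step at which some $p\in S_n$ has $y_p>r_n$. Note that $n>j$.

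Let $n'$ be the first index $\ge n$ outside $S_n\setminus\{p\}$. Then $n'\le p$, and (11) gives $z_{n'}\ge a_p+r_{n'}$. The indexes $n,\dots,n'-1$ belong to $S_n\setminus\{p\}$ and together consume $r_n-r_{n'}$. Hence the components of $\mathbf z$ in $(S_n\setminus\{p\})\cup\{n'\}$ add up to at least $a(S_n)+r_n$. It follows that

$$Z(j,k)\ge G\equiv\sum_{\ell=j}^{n-1}z_\ell+a(S_n)+r_n,$$

and it suffices to prove $G\ge\beta x(S)$.

Define

$$t=\min_{i\in S_n}a_i,\qquad X=\max_{i\in S_n}x_i>0,\qquad s=t/X,\qquad\xi_\ell=\max_{i\in S_\ell}x_i.$$

For $j\le\ell<n$ we have $\xi_\ell\ge X$, and (11) holds with $\xi=\xi_\ell$ by the choice of $n$. If $s\ge\beta$, then $a_i\ge\beta x_i$ on $S_n$ and $z_\ell\ge x_{q_\ell}$ for $j\le\ell<n$, which settles this case. Assume $s<\beta$, and set

$$\mu=\frac{\beta-s}{1-s},\qquad\nu=1-\mu=\frac{\varepsilon}{1-s}.$$

Both numbers are positive, and $\beta x_i-\mu y_i=\nu sx_i+\mu a_i$. For $i\in S_n$ this quantity is at most $a_i$, because $sx_i\le t\le a_i$. Subtract from $G-\beta x(S)$ the nonnegative number $\mu(r_j-y(S))$, and use $r_j=r_n+\sum_{\ell=j}^{n-1}(z_\ell-a_\ell)$. We get

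$$G-\beta x(S)\ge\sum_{\ell=j}^{n-1}E_\ell,\qquad E_\ell\equiv\nu(z_\ell-sx_{q_\ell})+\mu(a_\ell-a_{q_\ell}).\tag{12}$$

If $q_\ell=\ell$, then $E_\ell\ge\nu(1-s)\xi_\ell\ge\varepsilon X$. If $q_\ell\ne\ell$, then $a_{q_\ell}\le sX$, and we estimate $E_\ell$ with the help of the arithmetic–geometric mean inequality in the form $w/(1-s)-s\ge2\sqrt w-1$. For a step of type W, (11) yields

$$E_\ell\ge\nu\Big(\frac1\beta-s\Big)X-\mu sX=\Big(\frac{\kappa}{1-s}-s\Big)X\ge(2\sqrt\kappa-1)X\ge-0.015X.\tag{13}$$

For a step of type N or C, we have $E_\ell\ge\nu z_\ell+\mu a_\ell-s\xi_\ell$. Subject to (11) and $a_\ell\ge0$, the right side is smallest at one of the vertices $(z_\ell,a_\ell)=(\xi_\ell,0.3\xi_\ell)$ and $(\xi_\ell/0.7,0)$. Thus

$$\begin{aligned}E_\ell&\ge\xi_\ell\min\{0.3+0.7\nu-s,\ \nu/0.7-s\}\\&\ge\xi_\ell\min\big\{2\sqrt{0.7\varepsilon}-0.7,\ 2\sqrt{\varepsilon/0.7}-1\big\}\ge0.039X.\end{aligned}\tag{14}$$

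The final bounds in (13) and (14) also hold when $q_\ell=\ell$.

No two consecutive steps are of type W. Hence, if $N\ge1$ of the steps $j,\dots,n-1$ are of another type, at most $N+1\le2N$ of them are of type W, and the sum in (12) is positive.

The only case left is that $n=j+1$, step $j$ is of type W, and $E_j<0$. Then $q_j\ne j$, and (13) gives $s(1-s)>\kappa$, i.e.,

$$\sqrt2-1<s<2-\sqrt2.$$

If $k=2$, then $G\ge\xi_j/\beta+t$ and $x(S)\le\xi_j+X$. Since $2\beta-1/\beta<0.37<s$, we find

$$G-\beta x(S)\ge(1/\beta-2\beta+s)X>0.$$

If $k\ge3$, then $|S_n|\ge2$, and

$$G\ge\frac X\beta+2t\ge\Big(\frac1{\beta(2-\sqrt2)}+2\Big)t=\frac t\kappa.$$

As $a_{q_j}\le t$ and $r_j\le z_j+r_n$, we conclude that

$$x(S)\le a_{q_j}+a(S_n)+r_j\le t+G\le(1+\kappa)G=G/\beta.\qquad\square$$

**Lemma 2:** If step $j$ is not of type C, then $\Delta_j(S,\mathbf x)\ge0$ for every $j$-test.

*Proof:* We first describe a reduction which is valid at a step of any type. Given a nonempty $j$-test, let $q$ be the partner of $j$ and put $S'=S\setminus\{q\}$. Then $y(S')\le r_{j+1}+z_j-a_j-y_q$. By lowering the $x_i$, $i\in S'$, by a total of at most $(z_j-a_j-y_q)^+$, we obtain a $(j+1)$-test $(S',\mathbf x')$ with

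$$x(S)\le x'(S')+\max(x_q,\ a_q+z_j-a_j).$$

Since $Z(j,|S|)\ge z_j+Z(j+1,|S'|)$, it follows that

$$\Delta_j(S,\mathbf x)\ge e_j+\Delta_{j+1}(S',\mathbf x'),\qquad e_j\equiv\min\{z_j-\beta x_q,\ \varepsilon z_j+\beta(a_j-a_q)\}.\tag{15}$$

If $q=j$, then $e_j=\varepsilon z_j\ge0$.

We proceed by downward induction on $j$. Let $h$ and $m$ refer to step $j$. By Lemma 1, we may assume that $a_p<0.3x_p$ for some $p\in S$. Then $a_p/0.3<v_p$, so $a_p\le0.3m$. Consequently $a_q\le0.3m$ whenever $q\ne j$.

Suppose that step $j$ is of type N. Then $z_j\ge m\ge\beta h\ge\beta x_q$ and $a_j\ge0.3m$, so $e_j\ge0$. The next step, if any, is not of type C. The conclusion follows from (15) and the induction hypothesis.

Suppose that step $j$ is of type W. Then $z_j=h\ge x_q$ and $m<\beta h$. If $q\ne j$, we get

$$e_j\ge\varepsilon h-\beta a_q\ge(\varepsilon-0.3\beta^2)h\ge0,$$

because $0.3\beta^2<0.195<\varepsilon$. Whether or not $q=j$, we therefore have

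$$e_j\ge\max(0,\ \varepsilon h-\beta a_i),\qquad i\in S.\tag{16}$$

If $(S',\mathbf x')$ is empty or narrow, (15) and Lemma 1 complete the argument. Otherwise, choose $p'\in S'$ with $a_{p'}<0.3x'_{p'}$, and apply the reduction again, with $q'$ the partner of $j+1$ in $S'$. Step $j+1$ is of type C, so step $j+2$, if any, is not. By induction it suffices to show that $e_{j+1}\ge-e_j$.

This is clear if $q'=j+1$. Otherwise $a_{q'}\le a_{p'}$. Comparing the index selected at step $j+1$ with $p'$ gives

$$0.7z_{j+1}+a_{j+1}\ge\min(x'_{p'},\ 0.7x'_{p'}+a_{p'})\ge a_{p'}/0.3.$$

Since $\varepsilon/0.7<\beta<\varepsilon/0.21$, we obtain

$$\varepsilon z_{j+1}+\beta a_{j+1}\ge\frac{\varepsilon}{0.21}\,a_{p'}\ge\beta a_{q'}.$$

The second term in the minimum defining $e_{j+1}$ is thus nonnegative. Comparing with $q'$ instead gives $z_{j+1}\ge\min(x'_{q'},\ 0.7x'_{q'}+a_{q'})$. As $x'_{q'}\le h$ and $0<\beta-0.7<\varepsilon$, the first term satisfies

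$$z_{j+1}-\beta x'_{q'}\ge\min(0,\ a_{q'}-\varepsilon h)\ge-e_j$$

by (16). □

*Proof of Theorem 3—Claim 1:* For $\mathbf x\in\mathcal B$, the $k$ largest components of $\mathbf x$ form a $1$-test. The first step is not of type C, so Lemma 2 gives $T_k(\mathbf z)\ge\beta T_k(\mathbf x)$ for every $k$. Each step takes $O(K)$ operations, which proves the claim for $K\ge4$. For $K\le2$, a greedy vector is greatest by Theorems 1 and 2.

Let $K=3$. We may assume $c>0$. Put $F_k=\max_{\mathcal B}T_k$ and $\omega=F_1/F_2\in[1/2,1]$. A greedy vector $\mathbf g$ has $T_1(\mathbf g)=F_1$ and

$$T_2(\mathbf g)\ge F_1+(c-F_1)/2\ge(F_1+F_2)/2,$$

so it achieves the factor $2/(1+\omega)$. The reflection $\tilde{\mathbf g}$ of a greedy vector for the reflected data minimizes the smallest component over $\mathcal B$. Hence $T_2(\tilde{\mathbf g})=F_2$ and $T_1(\tilde{\mathbf g})\ge F_2/2$, so it achieves the factor $2\omega$. Finally, $\min\{2/(1+\omega),2\omega\}\le\sqrt5-1$.

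*Claim 2:* For $K\le2$, any instance with $c>0$ will do. Take $n=2$ if $K=3$, and $n=3$ if $K\ge4$. In both cases $u=1/\alpha_K$ satisfies

$$nu^2=(n-1)u+1/n.$$

Put $d=u-1/n>0$ and $c=nu=1+nd$. Let the first interval be $[0,1]$, the next $n$ intervals $[d,u]$, and any others $[0,0]$. Omitting the fixed components, $\mathcal B$ contains $(1,d,\dots,d)$ and $(0,u,\dots,u)$.

Suppose that $\mathbf z\in\mathcal B$ satisfies (3) with $\alpha<1/u$. The first of these two vectors forces $T_1(\mathbf z)>u$, and hence $z_1>u$. Then $z_1,\dots,z_{n+1}$ are all at least $d$, so $T_n(\mathbf z)\le c-d=nu^2$. This gives $\alpha T_n(\mathbf z)<nu$, and (3) fails for the second vector. □

Theorem 3 has no analog for sums of the smallest components. Take $\mathbf a=(0,\delta,\delta)$, $\mathbf b=(1,\frac12+\delta,\frac12+\delta)$, and $c=1+2\delta$, with $\delta>0$ small. A feasible vector whose smallest component is within a finite factor of the minimum must equal $(0,\frac12+\delta,\frac12+\delta)$. Its two smallest components add up to $\frac12+\delta$, against $2\delta$ for $(1,\delta,\delta)$.

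## III. Output Queues in a Nonblocking Switch

We recall the model of [2, Sec. III], with $K$ inputs and $L\ge2$ outputs. In each time slot, input $k$ receives a cell with probability $\lambda_k$ and sends it to output $\ell$ with probability $r_{k\ell}$. All arrivals and routing decisions are independent. Each output transmits one cell per slot when it has one, serving batches in order of arrival and the cells of a batch in random order. If $A^\ell_{t+1}$ cells arrive for output $\ell$ in slot $t$, its queue evolves as

$$Q^\ell_{t+1}=(Q^\ell_t-1)^++A^\ell_{t+1},\qquad Q^\ell_0=0.$$

The law of this process depends on the parameters only through the *load vector* $\mathbf x=(\lambda_1r_{1\ell},\dots,\lambda_Kr_{K\ell})$, and we write $Q^\ell_t(\mathbf x)$. When the total load $\rho_\ell=\sum_kx_k$ is less than one, $Q^\ell(\mathbf x)$ and $D^\ell(\mathbf x)$ denote the stationary queue size and cell delay.

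## IV. Comparison Results under Two-Sided Bounds

Let $\le_{icx}$ denote the increasing convex ordering. By [2, Th. 4], if two load vectors satisfy $\mathbf x\prec\mathbf x'$, then $Q^\ell_t(\mathbf x')\le_{icx}Q^\ell_t(\mathbf x)$ for all $t$. If $\rho_\ell<1$, the same comparison holds for $Q^\ell$ and $D^\ell$. We fix an output $\ell$ and a feasible load $c=\rho_\ell$, and impose two-sided bounds in the two problems of [2].

*Problem A:* The rates $\lambda_k>0$ are given, and each $r_{k\ell}$ must lie in an interval $[\underline r_k,\overline r_k]\subseteq[0,1]$. The load vectors then range over $\mathcal B$ with $a_k=\lambda_k\underline r_k$ and $b_k=\lambda_k\overline r_k$. If a greedy vector $\mathbf g$ satisfies (7), any routing matrix with $r_{k\ell}=g_k/\lambda_k$ minimizes the above performance measures in the ordering $\le_{icx}$.

*Problem B:* The routing is given, with $r_{k\ell}>0$, and each $\lambda_k$ must lie in an interval $[\underline\lambda_k,\overline\lambda_k]\subseteq[0,1]$, as when the inputs have guaranteed and peak rates. Now $a_k=\underline\lambda_kr_{k\ell}$ and $b_k=\overline\lambda_kr_{k\ell}$. If $\mathbf g$ satisfies (7), the rates $\lambda_k=g_k/r_{k\ell}$ are optimal in the same sense.

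In both problems, Theorem 2 ensures (7) at every feasible load when no triple satisfies (9). For $\le_{icx}$-optimality we claim only that these conditions are sufficient.

If the routing in Problem B does not depend on the input, all load vectors are multiples of $\boldsymbol\lambda$. A greatest rate vector with the prescribed total is then optimal at all outputs simultaneously. For instance, the rate intervals $[0,1]$, $[0.1,0.3]$, and $[0.4,0.6]$ cannot be arranged to satisfy (2), but no triple satisfies (9). The greedy rule gives the optimal rates $(0.1,0.3,0.6)$ at total rate $1$ and $(0.7,0.1,0.4)$ at total rate $1.2$. In contrast with the formulas of [2] and [7], some of the optimal rates decrease as the total increases.

## References

[1] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. New York: Springer, 2011.

[2] Y. B. Kim and A. M. Makowski, "Simple optimization problems via majorization ordering," *IEEE Trans. Automat. Contr.*, vol. 43, 1998.

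[3] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, pp. 186–196, 1980.

[4] B. Dutta and D. Ray, "A concept of egalitarianism under participation constraints," *Econometrica*, vol. 57, pp. 615–635, 1989.

[5] A. Tamir, "Least majorized elements and generalized polymatroids," *Math. Oper. Res.*, vol. 20, pp. 583–589, 1995.

[6] M. H. H. Schoot Uiterkamp, "A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra," *Math. Oper. Res.*, vol. 50, pp. 252–276, 2025.

[7] M. Bianchi, A. Cornaro, and A. Torriero, "Majorization under constraints and bounds of the second Zagreb index," arXiv:1105.1888, 2011.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, vol. 14, pp. 265–294, 1978.

[9] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz, "Incremental submodular maximization: Better than greedy," arXiv:2606.28558, 2026.

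[10] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. New York: Gordon and Breach, 1970, pp. 69–87.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. San Francisco, CA: Freeman, 1979.
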